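# How Much Regret Does It Take to Learn a Pure Quantum State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of learning a pure state in $\mathbb C^d$ from $T$ two-outcome, rank-one measurements. It is $\Theta(d^2\log(1+T/d^2))$ for all $d\ge2$ and $T\ge1$, which closes the gap between the known bounds $O(d^3\log^2T)$ and $\Omega(d\log(T/d))$. As $d\to\infty$, we also find the exact constant. Uniformly in $T$, the minimax regret is $(1+o(1))\,d^2\mathcal J(T/d^2)$, for an explicit function with $\mathcal J(\tau)=4\log\tau+O(1)$ at infinity. The proofs have two parallels with a recent analysis of LinUCB by Ben Yahmed et al. Our algorithm relies on curvature and explores at a radius that need not be a confidence width. Our lower bound is a Bayesian Cramér–Rao inequality in which a logarithmically capped potential replaces the trace of the Fisher information.

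## 1 Introduction

A learner that measures copies of a quantum state gains information at the price of disturbing them. We study this trade-off in the pure-state bandit. Fix an unknown unit vector $\psi\in\mathbb C^d$, with $d\ge2$, and a horizon $T$. In round $t$, the learner chooses a unit vector $a_t$ and measures a fresh copy of $\psi$ with $\{a_ta_t^*,\,I-a_ta_t^*\}$. It sees a *hit*, $Y_t=1$, with probability $p_t:=|a_t^*\psi|^2$. Otherwise it sees a *miss*, $Y_t=0$. With $\ell_t:=1-p_t$, the regret and the minimax regret are
$$
R_T:=\mathbb E\sum_{t=1}^T\ell_t,\qquad R^\star(d,T):=\inf_{\text{strategies}}\ \sup_\psi R_T .
$$
The regret equals the expected number of misses.

The best known upper bound is $O(d^3\log^2T)$, due to Lumbreras and Tomamichel (2026), who state that they do not expect $d^3$ to be tight. The known lower bound has order $d\log(T/d)$ (Lumbreras, Terekhov and Tomamichel, 2024). These results leave open both the power of $d$ and the power of $\log T$.

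We settle both questions and, in high dimension, determine the constant.

- *Optimal regret without confidence sets.* Our algorithm plays in a random direction around its estimate, at about $\alpha$ times its nominal estimation error. For every $\alpha>0$ and every small $\varepsilon>0$, its regret is at most
$$
(1+6\varepsilon)\Big(\alpha+\frac1\alpha\Big)^2(d-1)^2\log\Big(1+\frac{T}{4(d-1)^2}\Big)+C_\varepsilon d
$$
(Theorem 1). This has the optimal order (Theorem 2).

- *The exact limit in high dimension.* As $d\to\infty$, uniformly over all horizons, $R^\star(d,T)=(1+o(1))\,d^2\mathcal J(T/d^2)$ (Theorem 2). In particular, $R^\star(d,T)=(4+o(1))\,d^2\log(T/d^2)$ when $d$ and $T/d^2$ both grow.

- *A capped information inequality.* Every strategy collects Fisher information with the same trace, so the trace cannot distinguish exploration from exploitation. We lower bound the estimation error through a potential that limits the contribution of each heavily measured direction (Theorem 3). This produces the constant $4$.

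**Notation.** We write $m:=d-1$, $|\cdot|$ for the Euclidean norm and $u^*$ for the conjugate transpose. The letter $C$ denotes universal constants, which may change from line to line. Constants $C_\varepsilon$ depend only on $\varepsilon$.

## 2 Related work

The closest results are those of Lumbreras, Terekhov and Tomamichel (2024) and Lumbreras and Tomamichel (2026). The closest method is that of Ben Yahmed, Abeille, Janz and Calauzènes (2026).

**Pure-state bandits.** Lumbreras, Haapasalo and Tomamichel (2022) introduced the model. Lumbreras and Tomamichel (2024) obtained polylogarithmic regret for linear bandits on the sphere whose sub-Gaussian noise vanishes at the optimum. Regret $O(\log^2T)$ for qubits followed, and then the bound for general $d$ quoted above. Both rest on robust estimators whose error is controlled with high probability.

Quadratic rewards also appear in bandit phase retrieval (Lattimore and Hao, 2021) and bandit PCA (Kotłowski and Neu, 2019; Blanchard, Ostrovskii and Saha, 2026), where the worst-case regret grows as $\sqrt T$. Singhvi, Zou and Bhattacharjee (2026) compute an exact high-dimensional Bayes regret in a different, Gaussian model.

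**Curvature and capped potentials.** Ben Yahmed et al. show that LinUCB succeeds on curved action sets with any positive width, whether or not that width gives a confidence set. Abeille, Janz and Pike-Burke (2025) prove a related result for randomised exploration. We share with this work the principle that the width can be set by the cost of exploring alone. Our decision rule is randomised and does not maximise the LinUCB index.

We also use a scale-dependent log-determinant potential similar to that of Ben Yahmed et al. They use theirs to show that one algorithm explores enough. We use ours to show that no algorithm explores cheaply.

**Other ingredients.** Our update is a one-point gradient step (Flaxman, Kalai and McMahan, 2005), similar to Oja's rule (1982) and to self-guided tomography (Ferrie, 2014). Restarting after a budget is spent is a standard device (Luby, Sinclair and Zuckerman, 1993).

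Our constant-factor lower bound is a van Trees argument (Gill and Levit, 1995), used in tomography by Gill and Massar (2000). The Gaussian perturbation behind Theorem 3 is related to Stam's inequality and to entropic Cramér–Rao bounds (Aras, Lee, Pananjady and Courtade, 2019). Balancing estimation error against the cost of exploration in a lower bound follows Rusmevichientong and Tsitsiklis (2010).

## 3 Assumptions

**Observations.** Given $\psi$, the past and $a_t$, the outcome $Y_t$ is Bernoulli with mean $p_t$. The learner knows $d$ and $T$ and may randomise. Nothing is assumed about $\psi$ in the upper bounds.

In all lower bounds, $\psi$ is uniform on the unit sphere. Conditioning on the learner's random seed, we may then take the strategy to be deterministic. Such a strategy has finitely many possible actions, so $0<p_t<1$ for all $t$ almost surely.

**Geometry.** After multiplying $a_t$ by a phase, we can write
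$$
a_t=\sqrt{p_t}\,\psi+\sqrt{\ell_t}\,u_t,\qquad u_t\perp\psi,\quad |u_t|=1 .
$$
The role of the design matrix is played by
$$
V_t:=\sum_{j\le t}u_ju_j^*,\qquad \operatorname{Tr}V_t=t .
$$
It records the directions in which Fisher information has been collected. It depends on $\psi$ and appears only in the analysis.

## 4 Main results

A *schedule* is a sequence $v_1,\dots,v_T\in[\varepsilon,1-\varepsilon]$, where $\varepsilon\in(0,1/10]$. Put $K:=\lceil250/\varepsilon^2\rceil^2$ and
$$
s_1:=\frac Km,\qquad s_{t+1}:=s_t+\frac{v_t}{m^2},\qquad L_t:=\frac1{1+s_t(1-v_t)} .
$$
Here $1/s_t$ is the nominal squared estimation error and $L_t$ is the nominal loss. The algorithm, given in Appendix A, explores at radius $r_t:=\sqrt{v_tL_t}$. The constant schedule $v_t=\alpha^2/(1+\alpha^2)$ has $r_t\sim\alpha/\sqrt{s_t}$, and we call $\alpha$ its *width*.

**Theorem 1 (Regret at any width).** For every schedule and every $\psi$, the algorithm satisfies
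$$
R_T\le(1+6\varepsilon)\sum_{t=1}^TL_t+C_\varepsilon d .
$$
For a constant schedule of width $\alpha$, we have $\sum_tL_t\le(\alpha+1/\alpha)^2m^2\log(1+T/(4m^2))$.

Optimising the schedule leads to a variational problem. Call $s:[0,\tau]\to\mathbb R$ a *profile* if it is Lipschitz, $s(0)=0$ and $0\le s'\le1$ almost everywhere. Define
$$
\mathcal J(\tau):=\inf_{\text{profiles }s}\int_0^\tau\frac{dx}{1+s(x)(1-s'(x))} .
$$

**Theorem 2 (Minimax regret).**

(i) For all $d\ge2$ and $T\ge1$,
$$
m^2\log\Big(1+\frac T{2dm}\Big)\le R^\star(d,T)\le Cm^2\log\Big(1+\frac T{m^2}\Big).
$$

(ii) As $d\to\infty$,
$$
\sup_{T\ge1}\left|\frac{R^\star(d,T)}{d^2\,\mathcal J(T/d^2)}-1\right|\longrightarrow0 .
$$

The lower bound in (ii) rests on the potential
$$
\Phi_\vartheta(V):=\vartheta\log\det(I+V/\vartheta)\le\operatorname{Tr}V .
$$

**Theorem 3 (Capped information inequality).** Fix an integer $k\ge1$ and $\delta\in(0,1/5]$. There is a sequence $\epsilon_d\to0$, depending only on $k$ and $\delta$, with the following property. Let $\psi$ be uniform and the strategy deterministic. Let $t\ge1$, and let $\Pi$ be an orthogonal projector of rank at most $k$ determined by $Y_1,\dots,Y_t$. Then, with probability at least $1-\epsilon_d$,
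$$
\frac{d^2}{|(I-\Pi)\psi|^2}\le d^2+\Phi_\vartheta(V_t)+5\vartheta,\qquad \vartheta:=\delta(d^2+t).
$$

At this scale, each eigenvalue of $V_t$ contributes at most $\vartheta\log(1+1/\delta)$ to the potential. Ben Yahmed et al. obtain their cap by subtracting a second log-determinant. Here the identity $\operatorname{Tr}V_t=t$ supplies it.

**Proposition 4 (The limit curve).** We have $\log(1+\tau)\le\mathcal J(\tau)\le4\log(1+\tau/4)$ and
$$
\mathcal J(\tau)=\inf_{0<c\le1}\left\{c\tau+(1-c)^2+\int_{2-c}^{1/c}\frac{(z-1)(1+\sqrt{1-cz})^2}{z^2}\,dz\right\}.
$$
Moreover, $\mathcal J(\tau)=4\log\tau+O(1)$ as $\tau\to\infty$.

## 5 Proof sketch

Complete proofs are in Appendices B–F.

### 5.1 Learning without confidence sets

Let $X_t$ be the squared tangent of the angle between the estimate and $\psi$. Because the action set is curved, moving a distance $r_t$ from the estimate adds at most $r_t^2$ to the expected loss. The signal that the move produces is linear in $r_t$.

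Up to small remainders, both the drift and the noise of $X_t$ are affine in $X_t$. A first-moment recursion therefore keeps $X_t$ at the level $1/s_t$, outside a failure event of small constant probability. Misses are observed, so a costly attempt can be abandoned and restarted. We never need a failure probability of order $1/T$.

### 5.2 The capped information inequality

*Step 1.* If the estimate is very close to $\psi$, we can dilate the parameter away from it, gaining volume at little cost. The gain must be paid for by a loss of likelihood under a Gaussian perturbation $Z$ of the parameter.

*Step 2.* After a correction for the length of the perturbation, this loss is proportional to $Z^*V_tZ$.

*Step 3.* The volume gain is exponential in $d$, so it is enough to use a set of perturbations of constant probability. On such a set, $Z^*V_tZ\le\Phi_\vartheta(V_t)+\vartheta$.

### 5.3 From capped information to regret

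Split time into short blocks. In each block, let $v$ be the fraction of the design's trace that lies outside its top eigendirection. The cap removes most of the contribution of that direction. Theorem 3 then bounds the inverse error by about $1+s$, where $s$ is the profile with slope $v$.

Conversely, actions with small loss cluster around a data-dependent subspace of bounded dimension. This subspace is some distance from $\psi$, so the vectors $u_j$ share a common direction and $v$ must be small. The resulting lower bound on the loss is about $1/(1+s(1-v))$, which is the integrand of $\mathcal J$.

## 6 The cap matters: a degenerate case

Consider a learner that repeats one action. Its design $V_t=t\,uu^*$ has trace $t$, like that of every other strategy. At $t=\tau d^2$, the trace therefore still permits a squared error of $1/(1+\tau)$.

The capped potential is at most $\delta(d^2+t)\log(1+1/\delta)$. Letting $d\to\infty$ and then $\delta\to0$ in Theorem 3 shows that the squared error of every estimate tends to $1$ in probability. The trace misses this effect, and it accordingly gives only the constant $1$ in front of $d^2\log T$.

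## Conclusion

The minimax regret of the pure-state bandit has order $d^2\log(1+T/d^2)$, and its high-dimensional limit is $d^2\mathcal J(T/d^2)$. We have not determined the constant in a fixed dimension. There, our bounds place the limit points of $R^\star(d,T)/\log T$ between $(d-1)^2$ and $4(d-1)^2$. The additive constant $C_\varepsilon$ is polynomial in $1/\varepsilon$, but it is large and we have not optimised it.

## References

- M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025.
- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
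- C. Ferrie. Self-guided quantum tomography. *Physical Review Letters* 113, 2014.
- A. Flaxman, A. Kalai and B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- R. Gill and S. Massar. State estimation for large ensembles. *Physical Review A* 61, 2000.
- W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.
- T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.
- J. Lumbreras, E. Haapasalo and M. Tomamichel. Multi-armed quantum bandits: exploration versus exploitation when learning properties of quantum states. *Quantum* 6, 2022.
- J. Lumbreras, M. Terekhov and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.
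- J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024.
- J. Lumbreras and M. Tomamichel. Learning pure quantum states in any dimension (almost) without regret. arXiv:2605.09019, 2026.
- E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15, 1982.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research* 35, 2010.
- P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

## A The algorithm

Given a schedule, set
$$
r_t:=\sqrt{v_tL_t},\qquad c_t:=\sqrt{1-r_t^2},\qquad \gamma_t:=\frac{r_t}{m\,c_tL_ts_t},\qquad B:=\sum_{t=1}^TL_t .
$$
The algorithm makes independent *attempts* until $T$ measurements have been used. An attempt proceeds as follows.

1. Obtain $\hat\psi_1$ from the warm-up of Lemma 6.
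2. For $t=1,\dots,T$:
   - Draw $g_t$ uniformly from the unit sphere of $\hat\psi_t^\perp$.
   - Play $a_t=c_t\hat\psi_t+r_tg_t$ and observe $Y_t$.
   - Let $\hat\psi_{t+1}$ be the normalisation of $\hat\psi_t+\gamma_t(Y_t-1+L_t)\,g_t$.
   - Abandon the attempt if step 2 has produced $\lceil B/\varepsilon\rceil$ misses.

## B The limit curve

**Lemma 5 (Interior profiles).** Let $s$ be a profile and $0<\mu<1/2$. Then $\tilde s(x):=\mu x+(1-2\mu)s(x)$ is a profile with slope in $[\mu,1-\mu]$, and
$$
1+\tilde s(1-\tilde s')\ge(1-2\mu)^2\big(1+s(1-s')+\mu^2(1+x)\big).
$$

*Proof.* We have $1-\tilde s'=\mu+(1-2\mu)(1-s')$. Hence $\tilde s(1-\tilde s')\ge\mu^2x+(1-2\mu)^2s(1-s')$. It remains to note that $(1-2\mu)^2(1+\mu^2)\le1$. ∎

**Proof of Proposition 4.** The lower bound follows from $s(1-s')\le x$. The upper bound follows by taking $s(x)=x/2$.

For the formula, fix a profile. Write $z=1+s$, $v=s'$, $\ell=1/(1+s(1-v))$ and $c=1/z(\tau)$. Where $v>0$ and $z>1$, put $y=z\ell-1\in(0,z-1]$. Then
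$$
v=\frac{zy}{(1+y)(z-1)},\qquad \frac{\ell-c}{v}=\frac{z-1}{z^2}\Big(y+2-cz+\frac{1-cz}{y}\Big).
$$
The last expression is minimised at $y=\min\{z-1,\sqrt{1-cz}\}$. Its minimum is
$$
G_c(z):=\begin{cases}1-c,&1\le z\le2-c,\\ (z-1)(1+\sqrt{1-cz})^2/z^2,&2-c\le z\le1/c.\end{cases}
$$
Thus $\ell\ge c+G_c(z)z'$. This also holds where $v=0$ or $z=1$. Integrating shows that the profile costs at least $c\tau+\int_1^{1/c}G_c$.

Conversely, given $c$, follow the minimising slope from $z=1$, and stay at $z=1/c$ once it is reached. Along this profile $\ell=c+G_c(z)z'$, so its cost is at most $c\tau+\int_1^{1/c}G_c$. This proves the formula.

Finally, $|G_c(z)-4/z|\le3c+4/z^2$ on $[2-c,1/c]$. Therefore $\int_1^{1/c}G_c=4\log(1/c)+O(1)$ uniformly in $c$. Minimising over $c$ gives the asymptotic statement. ∎

## C Regret of the algorithm

Within an attempt, let $X_t:=|\hat\psi_t^*\psi|^{-2}-1$. Put $\bar X:=m/\sqrt K$.

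### C.1 Warm-up

**Lemma 6.** With $C_\varepsilon d$ measurements, one can find $\hat\psi_1$ such that $X_1\le m/K$ with probability at least $1-\varepsilon^2/2$.

*Proof.* Draw a uniformly random subspace of dimension $k=\min\{d,4K\}$, with projector $P$ and orthonormal basis $(e_i)$. Let $f=|P\psi|^2$. If $k=d$, then $f=1$. Otherwise $f$ has a Beta law with mean $k/d$ and variance at most $k/d^2$. In that case $f\ge2K/d$ except with probability $1/K\le\varepsilon^2/4$. Condition on a subspace for which the relevant bound holds.

Measure each of the $k^2$ vectors $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+\mathrm ie_j)/\sqrt2$, for $i<j$, exactly $n$ times. Each hit probability is at most $f$. Polarisation therefore gives a Hermitian estimate of $P\psi\psi^*P$ with mean squared Frobenius error at most $3k^2f/n$.

Take $n=\lceil192k^2K^2d/\varepsilon^2\rceil$. Since $f\ge1/d$, the error is at most $f/(4K)$ except with probability $\varepsilon^2/4$. A top eigenvector $\hat\psi_1$ of the estimate then satisfies $|\hat\psi_1^*\psi|^2\ge f(1-1/(2K))$. In both cases this is at least $K/(m+K)$, which is the claim. ∎

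### C.2 One step

**Lemma 7.** Let $h_t:=v_t/(m^2s_t)$ and $\kappa_t:=(1-v_t)s_t/(1+s_t)\le1-\varepsilon$. If $X_t\le\bar X$, then, conditionally on the past,
$$
\mathbb E\min\{X_{t+1},\bar X\}\le(1-2h_t)X_t+\Big(1+\frac{\varepsilon^2}2\Big)h_t\Big[\frac{1-\kappa_t}{s_t}+\Big(\kappa_t+\frac{\varepsilon^2}2\Big)X_t\Big].
$$

*Proof.* Drop the index $t$, write $X'=X_{t+1}$ and put $b=1-L$. The definitions give
$$
c^2=b(1+1/s)\ge1-v\ge\varepsilon,\qquad \frac{\gamma cr}m=h,\qquad \gamma^2=\frac h{c^2Ls}\le\frac1{\varepsilon K^2}+\frac1{mK}\le\frac2K .
$$
Let $z=g^*\psi/\hat\psi^*\psi$, $\eta=\gamma(Y-b)$ and $w=\eta z$. The phase of $z$ is uniform and independent of $|z|$. Also $\mathbb E|z|^2=X/m$ and $\mathbb E|z|^4\le2X^2/m^2$. We have the exact identities
$$
p=\frac{|c+rz|^2}{1+X},\qquad 1+X'=\frac{(1+X)(1+\eta^2)}{|1+w|^2}.
$$

*(a) A pointwise bound.* We claim that
$$
\min\{X',\bar X\}\le X+(1+X)(\eta^2+\eta^4-2\operatorname{Re}w)+51(1+\bar X)|w|^2. \tag{1}
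$$
If $|w|\le1/2$, apply $(1+y)^{-1}=1-y+y^2/(1+y)$ with $y=2\operatorname{Re}w+|w|^2$. This gives $|1+w|^{-2}\le1-2\operatorname{Re}w+25|w|^2$. Multiply by $1+\eta^2\le2$ and use $2\eta^2|w|\le\eta^4+|w|^2$.

If $|w|>1/2$, the right side of (1) is at least $(1+\bar X)(51|w|^2-2|w|)\ge\bar X$.

*(b) Drift.* By phase symmetry,
$$
(1+X)\,\mathbb E\operatorname{Re}w=2\gamma cr\,\mathbb E(\operatorname{Re}z)^2=hX .
$$

*(c) Noise.* Put $\nu:=(1+X)\mathbb E\eta^2$. Then
$$
\begin{aligned}
\nu&=\gamma^2\big[(c^2+r^2X/m)(1-2b)+b^2(1+X)\big]\\
&=h\Big[\frac1s+\kappa\Big(X-\frac1s\Big)+\frac{v(1-2b)X}{c^2sm}\Big]
\le h\Big[\frac{1-\kappa}s+\Big(\kappa+\frac1{\varepsilon K}\Big)X\Big].
\end{aligned}
$$

*(d) Remainders.* Given $|z|$, the hit probability is $\tilde p=(c^2+r^2|z|^2)/(1+X)$. The fourth-moment bound gives $\mathbb E[\tilde p|z|^2]\le2(X/m)\mathbb E\tilde p$. Since $1-\tilde p$ decreases with $|z|$, we also have $\mathbb E[(1-\tilde p)|z|^2]\le(X/m)\mathbb E(1-\tilde p)$. Hence $\mathbb E|w|^2\le2(X/m)\mathbb E\eta^2$.

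Using $X/(1+X)\le\bar X/(1+\bar X)$ and $\eta^2\le\gamma^2$, we obtain
$$
51(1+\bar X)\mathbb E|w|^2+(1+X)\mathbb E\eta^4\le\Big(\frac{102}{\sqrt K}+\frac2K\Big)\nu\le\frac{\varepsilon^2}2\nu .
$$
Take expectations in (1) and note that $1/(\varepsilon K)\le\varepsilon^2/2$. ∎

### C.3 Proof of Theorem 1

*Estimation error.* First consider an attempt run without the abandonment rule. Let $E_t$ be the event that $X_1\le m/K$ and $X_j\le\bar X$ for all $j\le t$. Put $x_t:=\mathbb E[X_t\mathbf 1_{E_t}]$ and $A:=1/(1-\varepsilon)$.

We show by induction that $x_t\le A/s_t$. This holds at $t=1$. If it holds at $t$, the bracket in Lemma 7, integrated over $E_t$, is at most
$$
\frac A{s_t}\Big[(1-\kappa_t)(1-\varepsilon)+\kappa_t+\frac{\varepsilon^2}2\Big]\le\frac A{s_t}\Big(1-\frac{\varepsilon^2}2\Big).
$$
Therefore
$$
x_{t+1}+\bar X\,\mathbb P(E_t\setminus E_{t+1})\le(1-2h_t)x_t+\frac{Ah_t}{s_t}. \tag{2}
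$$
Since $h_t\le1/2$ and $s_{t+1}=s_t(1+h_t)$, the right side is at most $A(1-h_t)/s_t\le A/s_{t+1}$.

*Failure probability.* Sum (2) over $t$ and use $h_t/s_t\le2(1/s_t-1/s_{t+1})$. This gives $\bar X\,\mathbb P(E_1\setminus E_T)\le(1+2A)/s_1\le4m/K$. With Lemma 6,
$$
\mathbb P(E_T^c)\le\varepsilon^2/2+4/\sqrt K\le\varepsilon^2 .
$$

*Misses.* Given the past, the probability of a miss is at most $(r_t^2+X_t)/(1+X_t)$. This function of $X_t$ is nonnegative, increasing and concave. By Jensen's inequality,
$$
\mathbb P(Y_t=0,\,E_t)\le\frac{r_t^2+A/s_t}{1+A/s_t}\le A\,\frac{r_t^2+1/s_t}{1+1/s_t}=AL_t .
$$

*Restarts.* By Markov's inequality, an attempt is abandoned with probability at most $\varepsilon^2+A\varepsilon\le2\varepsilon$. Its expected number of misses is at most $C_\varepsilon d+AB+\varepsilon^2\lceil B/\varepsilon\rceil$. Attempts are independent, and one that is not abandoned exhausts the horizon. Hence
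$$
R_T\le\frac{(A+\varepsilon)B+C_\varepsilon d+1}{1-2\varepsilon}\le(1+6\varepsilon)B+C_\varepsilon d .
$$

For a constant schedule $v$, we have $s_t\ge vt/m^2$. Comparison with an integral gives
$$
B\le\frac{m^2}{v(1-v)}\log\Big(1+\frac{v(1-v)T}{m^2}\Big).
$$
Finally, $1/(v(1-v))=(\alpha+1/\alpha)^2\ge4$. ∎

## D Bounds from the trace

In this appendix and the next, $\psi$ is uniform and the strategy is deterministic. Write $H=(Y_1,\dots,Y_t)$ and let $P_\psi(H)$ be its likelihood.

**Lemma 8.** For every $t\ge0$, we have $\mathbb E\,\ell_{t+1}\ge m^2/(t+2dm)$. If $d\ge4$, then also $\mathbb E[1/\ell_{t+1}]\le4(1+t/d^2)$.

*Proof.* Let $\nabla$ and $\Delta$ be the gradient and Laplacian of the unit sphere in $\mathbb R^{2d}$. For a fixed unit vector $a$, the function $\ell(\psi)=1-|a^*\psi|^2$ satisfies
$$
|\nabla\ell|^2=4\ell(1-\ell),\qquad\Delta\ell=4(m-d\ell).
$$
The second identity holds because $\ell-m/d$ is a spherical harmonic of degree two.

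The score $\nabla\log P_\psi(H)=\sum_{j\le t}\frac{Y_j-p_j}{p_j\ell_j}\nabla p_j$ is a sum of martingale differences, each with second moment $4$. For smooth functions $f_H$, integration by parts and the Cauchy–Schwarz inequality give
$$
\mathbb E\,\Delta f_H(\psi)=-\mathbb E\langle\nabla\log P_\psi(H),\nabla f_H(\psi)\rangle\le2\sqrt{t\,\mathbb E|\nabla f_H(\psi)|^2}. \tag{3}
$$

Take $f_H=\ell_{t+1}$ and put $y=\mathbb E\ell_{t+1}$. Then $m-dy\le\sqrt{ty}$. Either $y\ge m/d$, or squaring gives $m^2\le(t+2dm)y$. Both cases imply the first claim.

Next take $f_H=\log(\ell_{t+1}+\mu)$ with $\mu>0$, and put $y=\mathbb E(\ell_{t+1}+\mu)^{-1}$. We have $\Delta f_H\ge4(d-2)/(\ell_{t+1}+\mu)-4d$ and $|\nabla f_H|^2\le4/(\ell_{t+1}+\mu)$. Thus (3) gives $(d-2)y\le d+\sqrt{ty}$. It follows that
$$
y\le\frac{2d}{d-2}+\frac t{(d-2)^2}\le4\Big(1+\frac t{d^2}\Big).
$$
Let $\mu\downarrow0$. ∎

## E The capped information inequality

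Realise $\psi=\theta/|\theta|$, where $\theta$ has the complex Gaussian density $\varphi(\theta)=\pi^{-d}e^{-|\theta|^2}$. Let $Z$ have the same law and be independent of $(\theta,H)$. The symbols $\mathbb E_Z$ and $\mathbb P_Z$ refer to $Z$ alone.

Fix $\varepsilon\le\delta/8$, also smaller than a suitable universal constant. Set
$$
N:=d^2+t,\qquad x:=\frac N{d^2},\qquad\sigma^2:=\frac\varepsilon x,\qquad\ell_0:=\frac{\varepsilon^{3/4}}{x\sqrt d},\qquad D:=|(I-\Pi)\psi|^2 .
$$
Throughout, $d$ is large in terms of $(\varepsilon,\delta,k)$. All $o(1)$ terms are uniform in $t$, the strategy and $\Pi$.

Perturbing $\theta$ by $\sigma Z$ increases its squared length by a factor of about $1+\sigma^2$. We compensate for this with an auxiliary model. Let $Q_{\theta'}$ be the law of $H$ under the same strategy when an action $a$ hits with probability
$$
\min\Big\{1-\ell_0,\ (1+\sigma^2)\frac{|a^*\theta'|^2}{|\theta'|^2}\Big\}.
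$$
Write $Z=Z_0\psi+Z_\perp$ with $Z_\perp\perp\psi$. Define $\mathcal L$ as the average of
$$
\log\frac{Q_{\theta+\sigma Z'}(H)}{P_\psi(H)},\qquad Z'=e^{\mathrm i\phi_0}Z_0\psi+e^{\mathrm i\phi}Z_\perp,
$$
over independent uniform phases $\phi_0$ and $\phi$.

### E.1 Change of measure

**Lemma 9.** For each $\lambda>0$, the random variable
$$
W_\lambda:=(1+\lambda)^{2(d-k)}\,e^{-\lambda^2|\theta|^2D/\sigma^2}\ \mathbb E_Z\,e^{\mathcal L-\sigma^2|Z|^2}
$$
has expectation at most $1$.

*Proof.* The map $\Lambda=I+\lambda(I-\Pi)$ depends only on $H$. Its real Jacobian $J$ is at least $(1+\lambda)^{2(d-k)}$. Put
$$
W:=J\ \mathbb E_Z\frac{\varphi(\Lambda\theta+\sigma Z)\,Q_{\Lambda\theta+\sigma Z}(H)}{\varphi(\theta)\,P_\psi(H)} .
$$
For each value of $(H,Z)$, substitute $\theta'=\Lambda\theta+\sigma Z$. This gives $\mathbb EW=\sum_h\int\varphi(\theta')Q_{\theta'}(h)\,d\theta'=1$.

Let $\mu=\lambda(I-\Pi)\theta/\sigma$, so that $\Lambda\theta+\sigma Z=\theta+\sigma(Z+\mu)$. Shifting the Gaussian yields
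$$
W=Je^{-|\mu|^2}\,\mathbb E_Z\Big[e^{2\operatorname{Re}(\mu-\sigma\theta)^*Z-\sigma^2|Z|^2}\,\frac{Q_{\theta+\sigma Z}(H)}{P_\psi(H)}\Big].
$$
Replace $Z$ by $Z'$, which has the same law, and apply Jensen's inequality to the phases. The linear term averages to zero. Since $|\mu|^2=\lambda^2|\theta|^2D/\sigma^2$, we get $W\ge W_\lambda$. ∎

### E.2 Expansion of the likelihood

Let $M:=\varepsilon^{-1/8}$, and let $G$ be the event that
$$
\big||\theta|^2-d\big|\le M\sqrt d,\qquad\big||Z_\perp|^2-d\big|\le M\sqrt d,\qquad|Z_0|\le M .
$$
Second moments give $\mathbb P(G^c)\le3\varepsilon^{1/4}$.

**Lemma 10.** There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\varepsilon^{9/8}d$ such that, on $G$,
$$
\mathcal L\ge-\frac{\sigma^2}dZ^*V_tZ-\Xi .
$$

*Proof.* Let $\chi_j:=|u_j^*Z|^2$, so that $\sum_j\chi_j=Z^*V_tZ$. Given $(\theta,H)$, each $\chi_j$ is exponential with mean $1$. Given $(\theta,Z,Y_1,\dots,Y_{j-1})$, the values $\ell_j$ and $\chi_j$ are determined, and $Y_j$ is Bernoulli with mean $p_j$. By Lemma 8,
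$$
\sum_{j\le t}\mathbb E[1/\ell_j]\le4tx\le4d^2x^2. \tag{4}
$$

Fix $\phi_0$. The bounds below hold uniformly in this phase. The vector $\theta+\sigma Z'$ is proportional to $\psi+\omega$, where
$$
\omega:=\frac{\sigma e^{\mathrm i\phi}Z_\perp}{|\theta|+\sigma e^{\mathrm i\phi_0}Z_0}.
$$
Put $\rho:=(1+\sigma^2)/(1+|\omega|^2)$ and $w_j:=u_j^*\omega$. The auxiliary hit probability in round $j$ is $\min\{1-\ell_0,q_j\}$, where
$$
q_j=\rho\,\big|\sqrt{p_j}+\sqrt{\ell_j}\,w_j\big|^2 .
$$
Varying $\phi$ rotates $w_j$ and leaves $\rho$ unchanged. On $G$, we have $|\omega|^2=\sigma^2(1+O(M/\sqrt d))$, and
$$
|\rho-1|\le\beta:=C\varepsilon^{1/8}\ell_0,\qquad |w_j|^2\le(1+\varepsilon)\frac{\sigma^2}d\chi_j\le\varepsilon^{1/4}\ell_0\chi_j. \tag{5}
$$

Let $\xi_j$ be the log-likelihood ratio of round $j$, averaged over $\phi$. Since $\log|\cdot|$ is subharmonic,
$$
\text{the average of }\log(q_j/p_j)\text{ over }\phi\text{ is at least }\log\rho. \tag{6}
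$$
Call round $j$ *regular* if $\ell_j\ge2\ell_0(1+\chi_j)$.

*(a) Regular rounds.* Drop the index $j$. Write $1-q=\ell(1-y)$, where
$$
y=\bar y+2\rho\sqrt{p/\ell}\,\operatorname{Re}w,\qquad\bar y=(\rho-1)p/\ell+\rho|w|^2 .
$$
By (5), $|y|\le C\varepsilon^{1/8}\le1/2$. Hence $1-q\ge\ell_0$, and the auxiliary hit probability equals $q$.

On a hit, (6) gives $\xi\ge\rho-1-\beta^2$. On a miss, use $\log(1-y)\ge-y-(\frac12+|y|)y^2$. The averages of $y$ and $y^2$ are $\bar y$ and $\bar y^2+2\rho^2p|w|^2/\ell$. Since $1+p/\ell=1/\ell$, we obtain
$$
\xi\ge-(\rho-1)\frac p\ell-\frac{2\beta^2}{\ell^2}-(1+C\varepsilon^{1/8})\frac{|w|^2}\ell .
$$

Let $\Delta_j:=(Y_j-p_j)/\ell_j$. These are martingale differences with conditional variance at most $1/\ell_j$, and $(1-Y_j)/\ell_j=1-\Delta_j\ge0$. The two cases combine into
$$
\xi_j\ge(\rho-1)\Delta_j-\beta^2\Big(1+\frac{2(1-Y_j)}{\ell_j^2}\Big)-(1+C\varepsilon^{1/8})\frac{\sigma^2}d\chi_j(1-\Delta_j).
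$$
Sum over regular rounds, and extend the two nonpositive terms to all rounds. The sum is at least $-(\sigma^2/d)Z^*V_tZ-\Xi_1$, where
$$
\begin{aligned}
\Xi_1:={}&\beta\Big|\sum_{j\text{ regular}}\Delta_j\Big|+\beta^2\sum_j\Big(1+\frac{2(1-Y_j)}{\ell_j^2}\Big)\\
&+C\varepsilon^{1/8}\frac{\sigma^2}dZ^*V_tZ+\frac{2\sigma^2}d\Big|\sum_j\chi_j\Delta_j\Big| .
\end{aligned}
$$
By (4), martingale orthogonality and $\mathbb E\,Z^*V_tZ=t$, the four terms have means at most
$$
C\varepsilon^{7/8}\sqrt d,\qquad C\varepsilon^{7/4}d,\qquad C\varepsilon^{9/8}d,\qquad C\varepsilon .
$$

*(b) Irregular rounds.* The Cauchy–Schwarz inequality gives $q_j\le\rho(1+|w_j|^2)$. Therefore
$$
\min\{1-\ell_0,q_j\}\ge q_j\,\frac{1-\ell_0}{(1+\beta)(1+|w_j|^2)} .
$$
On a hit, (5) and (6) now give $\xi_j\ge-C\ell_0(1+\chi_j)$. On a miss, $\xi_j\ge\log(\ell_0/\ell_j)\ge-2(1+\chi_j)$. Irregular rounds thus contribute at least $-\Xi_2$, where
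$$
\Xi_2:=\sum_{j\text{ irregular}}(1+\chi_j)\big(C\ell_0+2(1-Y_j)\big).
$$
The conditional mean of a summand is at most $C\ell_0(1+\chi_j)^2$. The indicator of irregularity is at most $2\ell_0(1+\chi_j)/\ell_j$. Since $\chi_j$ is independent of $\ell_j$, inequality (4) gives $\mathbb E\,\Xi_2\le C\ell_0^2d^2x^2=C\varepsilon^{3/2}d$.

Take $\Xi=\Xi_1+\Xi_2$ and average over $\phi_0$. ∎

### E.3 The potential

**Lemma 11.** With $\vartheta=\delta N$,
$$
\mathbb P_Z\big(Z^*V_tZ\le\Phi_\vartheta(V_t)+\vartheta\big)\ge\tfrac12e^{-1/\delta}.
$$

*Proof.* Write $\Phi=\Phi_\vartheta(V_t)$. A Gaussian integral gives
$$
e^{-\Phi/\vartheta}=\mathbb E_Z\,e^{-Z^*V_tZ/\vartheta}\le\mathbb P_Z(Z^*V_tZ\le\Phi+\vartheta)+e^{-\Phi/\vartheta-1}.
$$
Rearrange and use $\Phi\le t\le\vartheta/\delta$. ∎

### E.4 Proof of Theorem 3

Let $c:=\frac14e^{-1/\delta}$ and $G':=G\cap\{\Xi\le\delta\varepsilon d\}$. By Lemma 10, $\mathbb P(G'^c)\le C\varepsilon^{1/8}/\delta$. Let $F$ be the event, determined by $(\theta,H)$, that $\mathbb P_Z(G'^c)\le c$. Markov's inequality gives
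$$
\mathbb P(F^c)\le\frac{C\varepsilon^{1/8}}{c\delta}.
$$

On $F$, we have $|\theta|^2=d(1+o(1))$. By Lemma 11, there is also a set of $Z$ with probability at least $c$ on which both $G'$ and $Z^*V_tZ\le\Phi+\vartheta$ hold. Restrict the expectation defining $W_\lambda$ to this set, and apply Lemma 10. For $\lambda=\varepsilon\zeta$ with $0<\zeta\le2$, this gives
$$
\frac{\log W_{\varepsilon\zeta}}{\varepsilon d}\ge2\zeta-\varepsilon\zeta^2-(1+o(1))\zeta^2xD-\frac{d^2+\Phi}N-2\delta-o(1). \tag{7}
$$

Suppose that $F$ holds and the conclusion of the theorem fails. Then $1/(xD)>(d^2+\Phi)/N+5\delta$. Choose a multiple $\zeta$ of $\delta$ such that
$$
4\delta\le\zeta-\frac{d^2+\Phi}N\le5\delta .
$$
This choice satisfies $\zeta\le2$ and $\zeta xD\le1$. The right side of (7) is therefore at least $2\delta-4\varepsilon-o(1)\ge\delta$.

There are at most $2/\delta$ possible values of $\zeta$. By Lemma 9 and Markov's inequality, the conclusion fails with probability at most
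$$
\frac{C\varepsilon^{1/8}}{c\delta}+\frac2\delta e^{-\delta\varepsilon d}.
$$
This bound does not depend on $t$, the strategy or $\Pi$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

## F Minimax regret

### F.1 Curvature within a block

**Lemma 12.** Consider a block of $n$ rounds with average loss $\bar\ell$. Define
$$
A:=\frac1n\sum_ja_ja_j^*,\qquad v:=1-\frac1n\lambda_{\max}\Big(\sum_ju_ju_j^*\Big).
$$
Let $0<\eta<1$, and let $\Pi$ project onto the top $k\ge\eta^{-2}$ eigenvectors of $A$. Suppose that $D:=|(I-\Pi)\psi|^2>0$, and put $S:=1/D-1$. Then
$$
\bar\ell\ge\frac{(1-\eta)^2}{1+S(1-v)} .
$$

*Proof.* Let $\bar p=1-\bar\ell$ and
$$
b:=A\psi-\bar p\,\psi=\frac1n\sum_j\sqrt{p_j\ell_j}\,u_j .
$$
The definition of $v$ and the concavity of $p(1-p)$ give
$$
|b|^2\le(1-v)\,\frac1n\sum_jp_j\ell_j\le(1-v)\,\bar p\,\bar\ell .
$$

Since $\operatorname{Tr}A=1$, we have $(I-\Pi)A\preceq(I-\Pi)/k$. Hence $\psi^*(I-\Pi)b\le-D(\bar p-1/k)$. Now $b\perp\psi$, and the component of $(I-\Pi)\psi$ orthogonal to $\psi$ has squared norm $D(1-D)$. The Cauchy–Schwarz inequality therefore gives
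$$
(\bar p-1/k)_+^2\le S|b|^2\le S(1-v)\,\bar p\,\bar\ell .
$$

If $\bar p\le\eta$, then $\bar\ell\ge1-\eta$ and the claim holds. Otherwise $\bar p-1/k\ge(1-\eta)\bar p$. It follows that $(1-\eta)^2(1-\bar\ell)\le S(1-v)\bar\ell$, which implies the claim. ∎

### F.2 Proof of Theorem 2(i)

Summing the first bound of Lemma 8 over $0\le t<T$ gives the lower bound.

If $T\le m^2$, the upper bound follows from $R^\star\le T\le m^2\log(1+T/m^2)/\log2$. If $T>m^2$, apply Theorem 1 with $\varepsilon=1/10$ and $\alpha=1$. The additive term is absorbed because $d\le2m^2$. ∎

### F.3 Proof of Theorem 2(ii)

*Upper bound.* Take a profile $s$ on $[0,T/m^2]$, and form $\tilde s$ by Lemma 5 with $\mu=\varepsilon$. Let $v_t$ be the average of $\tilde s'$ over $[(t-1)/m^2,t/m^2]$. This is a schedule. Since $K/m\ge1/m^2$, it satisfies $s_t\ge\tilde s(t/m^2)$. Jensen's inequality on each interval gives
$$
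\sum_tL_t\le m^2\int_0^{T/m^2}\frac{dx}{1+\tilde s(1-\tilde s')}\le\frac{m^2}{(1-2\varepsilon)^2}\int_0^{T/m^2}\frac{dx}{1+s(1-s')} .
$$
By rescaling, $\kappa\mathcal J(T/\kappa)$ is the infimum of $\int_0^T(1+s(1-s')/\kappa)^{-1}dx$ over profiles on $[0,T]$. It is therefore nondecreasing in $\kappa$. Theorem 1 now yields
$$
R^\star(d,T)\le\frac{1+6\varepsilon}{(1-2\varepsilon)^2}\,d^2\mathcal J(T/d^2)+C_\varepsilon d .
$$
Recall that $\mathcal J(\tau)\ge\log(1+\tau)$. For $T\ge d^{3/2}$, the additive term is thus uniformly negligible. For $T<d^{3/2}$, use $R^\star\le T\le(1+o(1))\,d^2\log(1+T/d^2)$. Let $d\to\infty$ and then $\varepsilon\to0$.

*Lower bound.* Let $\psi$ be uniform and fix a deterministic strategy. Fix $0<\eta<1/16$, and put $k=\lceil\eta^{-2}\rceil$ and $\delta=\eta^3/200$. Assume that $d>k$.

*Step 1: blocks.* Starting from $t_0=0$ and stopping at $T$, define
$$
N_i:=d^2+t_i,\qquad t_i:=\min\{T,\ t_{i-1}+\lceil\eta N_{i-1}\rceil\},\qquad\tau_i:=t_i/d^2 .
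$$
Block $i$ consists of the rounds in $(t_{i-1},t_i]$. Its length satisfies $n_i\le2\eta N_{i-1}$.

Let $\bar\ell_i$, $v_i$, $\Pi_i$ and $S_i$ be the quantities of Lemma 12 for this block. The projector $\Pi_i$ is determined by $Y_1,\dots,Y_{t_i}$, and $S_i$ is finite almost surely. Let $s$ be the random profile with slope $v_i$ on $[\tau_{i-1},\tau_i]$.

*Step 2: the cap.* Put $\vartheta=\delta N_i$. The design of block $j$ is the sum of a rank-one matrix of trace at most $n_j$ and a positive semidefinite matrix of trace $n_jv_j$. The map $V\mapsto\log\det(I+V)$ is subadditive on positive semidefinite matrices. Since $\log(1+y)\le\sqrt y$,
$$
\Phi_\vartheta(V_{t_i})\le\sum_{j\le i}\Big(n_jv_j+\vartheta\log\Big(1+\frac{n_j}\vartheta\Big)\Big)\le d^2s(\tau_i)+\sum_{j\le i}\sqrt{\vartheta n_j}.
$$
The numbers $N_0,\dots,N_{i-1}$ grow by factors of at least $1+\eta$. Summing a geometric series gives $\sum_{j\le i}\sqrt{n_j}\le6\sqrt{N_i/\eta}$. Our choice of $\delta$ ensures that $6\sqrt{\delta/\eta}+5\delta\le\eta$.

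By Theorem 3, outside an event $F_i$ of probability at most $\epsilon_d$,
$$
S_i\le s(\tau_i)+\eta(1+\tau_i)\le s(x)+4\eta(1+x)\qquad\text{for all }x\in[\tau_{i-1},\tau_i].
$$

*Step 3: summation.* Define
$$
f(x):=\frac1{1+s(x)(1-s'(x))+4\eta(1+x)}\le\frac1{4\eta(1+x)} .
$$
By Lemma 12, for almost every $x\in[\tau_{i-1},\tau_i]$,
$$
\bar\ell_i\ge(1-\eta)^2f(x)-\frac{\mathbf 1_{F_i}}{4\eta(1+x)} .
$$
Let $\tau=T/d^2$. Lemma 5 with $\mu=2\sqrt\eta$ shows that $\int_0^\tau f\ge(1-4\sqrt\eta)^2\mathcal J(\tau)$ for every realisation of $s$. Integrate over $x$, take expectations and use $\log(1+\tau)\le\mathcal J(\tau)$. This gives
$$
\frac{R^\star(d,T)}{d^2\mathcal J(T/d^2)}\ge(1-\eta)^2(1-4\sqrt\eta)^2-\frac{\epsilon_d}{4\eta}.
$$
The right side does not depend on $T$. Let $d\to\infty$ and then $\eta\to0$. ∎
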